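# Worst-agent convergence rates of a primal-dual algorithm for strongly convex problems with local domains on balanced signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurate a single agent is after $t$ iterations of the fixed-step primal-dual algorithm of Ren et al. for optimization with local domains. We assume a structurally balanced network of bounded degree, boundedly many agents per component, smooth strongly convex local functions, and bounded local constraint sets with a uniform Slater margin. The worst-case error of the running average at agent $o$ is shown to be of order $g_t(o)^{-1/2}$, up to a factor that is bounded under subexponential volume growth. Here $g_t(o)$ is the expected time that a random walk of mean lifetime $t$ spends at its starting point $o$. The running averages converge at a rate independent of the network size exactly on uniformly recurrent families of networks. The same criterion holds for the last iterate if balls of radius $\rho$ contain $o(\rho^4)$ agents. On tori of every dimension, we determine the worst-case error of the last iterate up to constants.

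**Key Words:** distributed optimization, local domains, signed network, primal-dual method, random walk.

## 1 Introduction

In many multi-agent problems, each local function involves only a few components of the variable, so an agent needs to store and transmit only those components [2, 3]. Ren et al. [1] proposed a primal-dual algorithm for such problems with local constraint sets on signed networks, building on [4] and on the gauge transformation of [5]. They proved convergence on each fixed network and pointed to scalability as an advantage. The work per agent in one iteration is indeed independent of the number $N$ of agents. In this paper, we ask whether *the number of iterations after which every agent is accurate* is also independent of $N$.

Standard rates for primal-dual and splitting methods [6, 7] use a Euclidean norm over the whole network. The squared initial distance is then of order $N$, and the resulting guarantee for one agent deteriorates with $N$. The work [8] uses a block-maximum norm for a regularized method with a central dual update. The work [9] makes the number of messages per iteration independent of the topology.

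Another line of work studies the locality of the optimal solution. The authors of [10] express the sensitivity of equality-constrained network flows through Green's functions of random walks. Exponential locality is proved in [11] for well-conditioned linearly constrained problems, and in [12] under regularity conditions that include uniform linear independence of the active constraints. A Slater condition does not imply these hypotheses, and these results do not describe the trajectory of a primal-dual algorithm.

Our contributions, all under Assumptions 1–3 below, are as follows. First, we bound the multipliers of each agent at all times in terms of the volume growth of the network. Second, we bound the error of the running average from above and below by the Green's function $g_t$, and we characterize the families of networks on which it converges uniformly. Third, we treat the last iterate. On a $d$-dimensional torus, the worst-case number of iterations for a small accuracy $\varepsilon$ at every agent is

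$$\Theta(\min\{\varepsilon^{-4},N\varepsilon^{-2}\}),\qquad \min\{e^{\Theta(\varepsilon^{-2})},\Theta(N\varepsilon^{-2})\},\qquad \Theta(N\varepsilon^{-2})$$

for $d=1$, $d=2$ and $d\ge3$, respectively. To our knowledge, no size-independent bound for individual agents was known for this algorithm with general convex constraint sets.

We borrow the Lyapunov function of [1, 4], the use of a Slater point to bound dual iterates [13], and the passage from monotone summable sequences to rates [7]. Localizing an energy by cutoff functions and exponential weights is classical for diffusion equations, see, e.g., [14].

Section 2 formulates the problem. Section 3 recalls the algorithm and bounds its multipliers. Section 4 proves the upper and lower bounds, Section 5 evaluates them on examples, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the closed unit ball, and $\mathrm P_\Omega$ is the projection onto $\Omega$. The graph distance between $i$ and $j$ is $d_{ij}$, the neighbor set of $i$ is $\mathcal N_i$, and $\mathcal B_\rho(o)=\{i:d_{oi}\le\rho\}$. Positive constants $C,c$ may change from line to line and depend only on the parameters $\Delta,s,\kappa,\mu,\ell,r,\alpha$ below. We write $a\asymp b$ if $cb\le a\le Cb$.

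## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Let $G(V,E)$ be a connected undirected signed graph with $2\le N<\infty$ nodes and edge signs $a_{ij}=\pm1$. It is structurally balanced if $a_{ij}=\sigma_i\sigma_j$ on all edges for some $\sigma\in\{\pm1\}^V$.

Let $\mathcal L$ be the Laplacian of the underlying unsigned graph, and let
$$\mathcal E(\phi)=\phi^T\mathcal L\phi=\sum_{\{i,j\}\in E}(\phi_i-\phi_j)^2 .$$
For $t\ge1$ define
$$g_t(o)=\big[(\mathcal L+t^{-1}I)^{-1}\big]_{oo}=\max_{\phi\ne0}\frac{\phi_o^2}{\mathcal E(\phi)+\|\phi\|^2/t}. \tag{1}$$
The second equality follows from the Cauchy–Schwarz inequality. By truncation, the maximizer with $\phi_o=1$ takes values in $[0,1]$.

Consider a random walk that starts at $o$, crosses each incident edge at rate one, and is killed at rate $1/t$. Its expected time at $o$ is $g_t(o)$. Accordingly, we call a family $\mathcal G$ of networks *uniformly recurrent* if
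$$\lim_{t\to\infty}\ \inf_{G\in\mathcal G,\,o\in V}g_t(o)=\infty .$$
See [15] for background. For $\eta>0$, we measure volume growth by
$$\Gamma=\max_{o\in V}\sum_{i\in V}e^{-\eta d_{oi}}\ \ge1 .$$

**Lemma 1.** *We have $\min_o g_t(o)\le t/\Gamma+1/\eta$. Hence $\Gamma$ is bounded on every uniformly recurrent family.*

*Proof.* Let $o$ attain $\Gamma$ and set $\pi_j=e^{-\eta d_{oj}}/\Gamma$. This is a probability vector with $\|\pi\|^2\le1/\Gamma$. In a shortest-path tree rooted at $o$, let $v^-$ be the parent of $v$, and let $\theta_v$ be the $\pi$-mass of the subtree at $v$.

Every $j$ in that subtree has $d_{oj}=d_{ov}+d_{vj}$, so $\theta_v\le e^{-\eta d_{ov}}$. The $\theta_v$ on one level sum to at most one. Thus $\sum_{v\ne o}\theta_v^2\le\sum_{k\ge1}e^{-\eta k}\le1/\eta$. For every $\phi$,
$$\phi_o=\langle\pi,\phi\rangle+\sum_{v\ne o}\theta_v(\phi_{v^-}-\phi_v),$$
so $\phi_o^2\le(t/\Gamma+1/\eta)(\|\phi\|^2/t+\mathcal E(\phi))$. The first claim follows from (1). For the second, fix $t$ with $\inf g_t\ge2/\eta$, which gives $\Gamma\le\eta t$. □

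### 2.2 Problem Formulation

As in [1], the agents solve
$$\min_{x\in\mathbb R^n}\ \sum_{i\in V}f_i(x_{S_i})\qquad\text{s.t.}\quad x_{S_i}\in\Omega_i,\ i\in V, \tag{2}$$
where $S_i\subseteq\{1,\dots,n\}$ is the local domain of agent $i$. Let $G_p$ be the subgraph induced by $V_p=\{i:p\in S_i\}$, and let $L_p$ be its signed Laplacian.

Fix parameters $\Delta\ge1$, $s\ge2$, $\kappa\ge2$, $0<\mu\le\ell$ and $0<r\le1/(6\sqrt\Delta)$. From now on, $\eta=r/(4s)$.

**Assumption 1.** *(a) $G$ is structurally balanced and its degrees are at most $\Delta$. (b) Every $G_p$ is connected, $1\le|V_p|\le s$, and $\|L_p\|\le\kappa$.*

**Assumption 2.** *Each $f_i:\mathbb R^{S_i}\to\mathbb R$ is $\mu$-strongly convex, $\nabla f_i$ is $\ell$-Lipschitz, and $\|\nabla f_i(0)\|\le\ell$.*

**Assumption 3.** *Each $\Omega_i$ is closed and convex. There is $\hat x\in\mathbb R^n$ with $\hat x_{S_i}+r\mathbb B\subseteq\Omega_i\subseteq\mathbb B$ for all $i$.*

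One may always take $\kappa=s$. The cap on $r$ excludes no problem, since Assumption 3 weakens as $r$ decreases. The agents need not know $\hat x$, and the sizes $|S_i|$ are unrestricted. A problem satisfying Assumptions 1–3 is called *admissible*. It has a unique solution $x^*$.

## 3 The Algorithm and Its Multipliers

Agent $i$ keeps a copy $x_p^i$ of each component $p\in S_i$. The vector $X$ of all copies has agent blocks $X^i\in\mathbb R^{S_i}$ and component blocks $X_p\in\mathbb R^{V_p}$. Set $F(X)=\sum_if_i(X^i)$ and $\Omega=\prod_i\Omega_i$, and let $\Sigma$ multiply $X^i$ by $\sigma_i$.

Let $B=\operatorname{diag}(B_p)$, where $B_pX_p$ has the entry $x_p^i-a_{ij}x_p^j$ for each edge $\{i,j\}$ of $G_p$ with $i<j$. Then $L=B^TB=\operatorname{diag}(L_p)$.

**Algorithm 1** ([1]). Given $\sigma$, start from $X_0=0$, $\Lambda_0=0$ and iterate
$$\begin{aligned}X_{k+1}&=\mathrm P_{\Sigma\Omega}\{X_k-\alpha\Sigma\nabla F(\Sigma X_k)-\alpha B^T\Lambda_k-\alpha LX_k\},\\ \Lambda_{k+1}&=\Lambda_k+\alpha BX_k.\end{aligned} \tag{3}$$

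We fix a step size in the range given in [1]:
$$0<\alpha\le\tfrac12,\qquad \alpha<\frac{2}{2\kappa+\ell}. \tag{4}$$
The worst-case errors of the last iterate and of the running average at agent $o$ are
$$e_t(o)=\sup\|\sigma_oX_t^o-x^*_{S_o}\|,\qquad \bar e_t(o)=\sup\Big\|\frac1t\sum_{k=0}^{t-1}\sigma_oX_k^o-x^*_{S_o}\Big\|,$$
where the suprema run over all admissible problems on $G$.

Multiplying $x_p^i$ and the multiplier $\lambda_p^{ij}$ ($i<j$) by $\sigma_i$ turns (3) into the same iteration with all signs positive. **We therefore take $\Sigma=I$ and $a_{ij}=1$ in all proofs.**

Set $Q_k=-B^T\Lambda_k$ and $D_k=X_{k+1}-X_k$. By the projection in (3), for $k\ge1$ the vector
$$\nu_k=Q_{k-1}-\nabla F(X_{k-1})-LX_{k-1}-D_{k-1}/\alpha$$
has blocks $\nu_k^i$ in the normal cone of $\Omega_i$ at $X_k^i$. Since $Q_k=Q_{k-1}-\alpha LX_{k-1}$,
$$\begin{aligned}Q_k&=\nabla F(X_k)+\nu_k+Z_k,\\ Z_k&:=D_{k-1}/\alpha+\nabla F(X_{k-1})-\nabla F(X_k)+(1-\alpha)LX_{k-1}.\end{aligned} \tag{5}$$
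For all $i$ and $k$ we have $\|X_k^i\|\le1$, $\|\nabla f_i(X_k^i)\|\le2\ell$ and $\|(LX_k)^i\|\le2\Delta$. Hence $\|Z_k^i\|\le C$.

Let $X^*$ and $\hat X$ consist of the copies of $x^*$ and $\hat x$. Since $\hat x$ is interior to all constraints, the subdifferential sum rule gives normal vectors $\nu^{*i}$ to $\Omega_i$ at $X^{*i}$ such that every component block of $Q^*=\nabla F(X^*)+\nu^*$ sums to zero. Thus $Q^*=-B^T\Lambda^*$ for some $\Lambda^*\in\operatorname{range}B$, and $(X^*,\Lambda^*)$ is a fixed point of (3). Write
$$\tilde X_k=X_k-X^*,\qquad\tilde\Lambda_k=\Lambda_k-\Lambda^*.$$

The projection acts agent by agent, whereas $B$ acts component by component. We use one weighted inner product for each. For $w\in[0,\infty)^V$, let $\underline w_p=\min_{i\in V_p}w_i$ and
$$\langle X,Y\rangle_w=\sum_iw_i\langle X^i,Y^i\rangle,\qquad [X,Y]_w=\sum_p\underline w_p\langle X_p,Y_p\rangle .$$
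The associated seminorms are $\|\cdot\|_w$ and $|\cdot|_w$, and $|X|_w\le\|X\|_w$. The second product is also defined for dual vectors. With respect to it, $B$ and $B^T$ are adjoint and have norm at most $\sqrt\kappa$.

Put $\partial_iw=w_i-\min_{j:\,d_{ij}\le s}w_j$.

**Lemma 2.** *Under Assumption 1, the following hold.*

*(a) $|\langle X,Y\rangle_w-[X,Y]_w|\le\sum_i\partial_iw\,\|X^i\|\|Y^i\|$.*

*(b) If $\phi\ge0$, then $\partial_i(\phi^2)\le2\phi_i\partial_i\phi$ and $\sum_i(\partial_i\phi)^2\le C\mathcal E(\phi)$.*

*(c) If $w_i=e^{-d_{oi}/\rho}$ with $1\le\rho\le\infty$, then $\partial_iw\le sw_i/\rho$ and $\|X\|_w^2\le e^s|X|_w^2$.*

*(d) If $\Lambda\in\operatorname{range}B$, then $|\Lambda|_w\le s\|B^T\Lambda\|_w$.*

*Proof.* Agents in $V_p$ are within distance $s$ of one another. So $0\le w_i-\underline w_p\le\partial_iw$ for $p\in S_i$, which gives (a). Part (c) follows from $w_j\ge e^{-s/\rho}w_i$ for $d_{ij}\le s$.

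The first inequality in (b) is $a^2-b^2\le2a(a-b)$. For the second, $(\partial_i\phi)^2$ is at most $s$ times the energy of $\phi$ on a path of at most $s$ edges starting at $i$. Each edge lies on at most $C$ of these paths.

For (d), a unit vector on $V_p$ with zero sum has two entries that differ by at least $s^{-1/2}$. Its energy on a path joining them is at least $s^{-2}$. Hence the nonzero eigenvalues of $L_p$ are at least $s^{-2}$. □

**Lemma 3.** *For every admissible problem, $\|Q^{*i}\|\le C\Gamma$ and $\|Q_k^i\|\le C\Gamma$ for all $i$ and $k$. Consequently, for every $w\ge0$,*
$$\|\tilde X_k\|_w^2+|\tilde\Lambda_k|_w^2\le C\Gamma^2\sum_iw_i. \tag{6}$$

*Proof.* By Assumption 3, a normal vector $\nu$ to $\Omega_i$ at $z$ satisfies $\langle\nu,z-\hat X^i\rangle\ge r\|\nu\|$. Thus (5) gives
$$\langle Q_k^i,X_k^i-\hat X^i\rangle\ge r\|Q_k^i\|-C .$$
This also holds for $k=0$, since $Q_0=0$, and for the pair $(Q^*,X^*)$.

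Fix $o$ and take $w_i=e^{-\eta d_{oi}}$, so that $\partial_iw\le rw_i/4$. Since $\|X_k^i-\hat X^i\|\le2$, Lemma 2(a) yields
$$[Q_k,X_k-\hat X]_w\ge\frac r2\sum_iw_i\|Q_k^i\|-C\Gamma. \tag{7}$$
For $(Q^*,X^*)$ the left side is zero, because $B(X^*-\hat X)=0$. Hence $\|Q^{*o}\|\le C\Gamma$.

For the iterates, (3), (7) and $B\hat X=0$ give
$$\begin{aligned}|\Lambda_{k+1}|_w^2-|\Lambda_k|_w^2&=-2\alpha[Q_k,X_k-\hat X]_w+\alpha^2|BX_k|_w^2\\&\le-\alpha r\sum_iw_i\|Q_k^i\|+C\Gamma .\end{aligned}$$
Fix $t$ and let $M=\max\{1,\max_{i,\,k\le t}\|Q_k^i\|\}$. By Lemma 2(d), $|\Lambda_k|_w^2\le s^2M\sum_iw_i\|Q_k^i\|$ for $k\le t$. Therefore
$$|\Lambda_{k+1}|_w^2\le\Big(1-\frac{\alpha r}{s^2M}\Big)|\Lambda_k|_w^2+C\Gamma .$$
As $\Lambda_0=0$, we obtain $\|Q_k^o\|^2\le e^s\kappa|\Lambda_k|_w^2\le C\Gamma M$. Maximizing over $o$ and $k\le t$ gives $M\le C\Gamma$, independently of $t$. Finally, (6) follows from Lemma 2(d). □

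## 4 Convergence Analysis

### 4.1 The Running Average

Let $W=I-\alpha(1-\alpha)L$, so that $(1-\alpha\kappa)I\preceq W\preceq I$. We first localize the Lyapunov inequality of [1, 4].

**Lemma 4.** *Let $(Y_k,\Theta_k)$ be the difference of two sequences that satisfy (3) for the same admissible problem, with arbitrary initial points. Let $\phi\ge0$, $w=\phi^2$, and*
$$H_k=Y_{k+1}-Y_k,\qquad R_k=H_k+\alpha B^T\Theta_k+\alpha LY_k,$$
$$\Psi_k=[Y_k,WY_k]_w+|\Theta_{k+1}|_w^2 .$$
*Then*
$$\Psi_{k+1}-\Psi_k+c\big(\|Y_k\|_w^2+\|Y_{k+1}\|_w^2\big)\le C\sum_i(\partial_i\phi)^2\big(\|R_k^i\|^2+\|H_k^i\|^2\big).$$

*Proof.* By (4), we can fix $\theta\in(0,1)$ with $c_0:=1-\alpha\kappa-\frac{\alpha\ell}{2(1-\theta)}>0$. Let $\zeta$ be the difference of the two gradients at time $k$. Monotonicity of normal cones gives $\langle Y_{k+1}^i,R_k^i+\alpha\zeta^i\rangle\le0$. Strong convexity and cocoercivity give
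$$\begin{aligned}\langle Y_{k+1}^i,\zeta^i\rangle&\ge\theta\mu\|Y_k^i\|^2+\frac{1-\theta}{\ell}\|\zeta^i\|^2-\|H_k^i\|\|\zeta^i\|\\&\ge\theta\mu\|Y_k^i\|^2-\frac{\ell}{4(1-\theta)}\|H_k^i\|^2 .\end{aligned}$$
Summing with the weights $w_i$, we get
$$2\langle Y_{k+1},R_k\rangle_w+2\alpha\theta\mu\|Y_k\|_w^2\le\frac{\alpha\ell}{2(1-\theta)}\|H_k\|_w^2. \tag{8}$$

Since $\Theta_{k+2}=\Theta_k+\alpha B(Y_k+Y_{k+1})$, we have
$$R_k=WH_k+\alpha B^T\Theta_{k+2}+\alpha(1-2\alpha)LY_{k+1}.$$
Using $\alpha BY_{k+1}=\Theta_{k+2}-\Theta_{k+1}$ and $\alpha\le1/2$, we obtain
$$2[Y_{k+1},R_k]_w\ge\Psi_{k+1}-\Psi_k+(1-\alpha\kappa)|H_k|_w^2. \tag{9}$$
Combining (8) and (9) by Lemma 2(a),(b) gives
$$\begin{aligned}\Psi_{k+1}-\Psi_k&+2\alpha\theta\mu\|Y_k\|_w^2+c_0\|H_k\|_w^2\\&\le2\sum_i\phi_i\,\partial_i\phi\,\big(2\|Y_{k+1}^i\|\|R_k^i\|+\|H_k^i\|^2\big).\end{aligned}$$
The claim follows from Young's inequality and $\|Y_{k+1}\|_w^2\le2\|Y_k\|_w^2+2\|H_k\|_w^2$. □

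Apply Lemma 4 to $(Y_k,\Theta_k)=(\tilde X_k,\tilde\Lambda_k)$. Lemma 3 bounds all blocks $R_k^i$ and $H_k^i$ by $C\Gamma$. Hence, by Lemma 2(b),
$$\Psi_{k+1}-\Psi_k+c\|\tilde X_k\|_{\phi^2}^2\le C\Gamma^2\mathcal E(\phi). \tag{10}$$
By (6), $0\le\Psi_k\le C\Gamma^2\|\phi\|^2$. Summing (10) yields
$$\sum_{k=0}^{t-1}\|\tilde X_k\|_{\phi^2}^2\le C\Gamma^2\big(t\,\mathcal E(\phi)+\|\phi\|^2\big). \tag{11}$$

**Theorem 1.** *Under Assumptions 1–3 and (4), for all $o\in V$ and $t\ge1$,*
$$\frac1t\sum_{k=0}^{t-1}\|\sigma_oX_k^o-x^*_{S_o}\|^2\le\frac{C\Gamma^2}{g_t(o)} .$$
*In particular, $\bar e_t(o)\le C\Gamma g_t(o)^{-1/2}$.*

*Proof.* In (11), take the maximizer of (1) with $\phi_o=1$, and keep only agent $o$ on the left. The last claim follows by convexity. □

### 4.2 The Last Iterate

Theorem 1 does not exclude large errors at isolated times. To control them, we use two further quantities that are almost monotone. Fix $o$ and $1\le\rho\le\infty$, and let $w_i=e^{-d_{oi}/\rho}$. For $k\ge1$ set
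$$T_k=[D_{k-1},WD_{k-1}]_w+\alpha^2|BX_k|_w^2,$$
$$J_k=\sum_iw_i\big(f_i(X^{*i})-f_i(X_k^i)\big)+\langle Q_k,\tilde X_k\rangle_w .$$

**Lemma 5.** *There is a constant $A>0$ such that, for every admissible problem and all $k\ge1$, the quantity $U_k=J_k+AT_k$ satisfies*
$$T_{k+1}\le(1+C\rho^{-2})T_k, \tag{12}$$
$$U_k\ge\tfrac\mu4\|\tilde X_k\|_w^2+T_k,\qquad U_{k+1}+\tfrac12T_k\le(1+C\rho^{-2})U_k. \tag{13}$$

*Proof.* By Lemma 2(c), $T_k\asymp\|D_{k-1}\|_w^2+|BX_k|_w^2$. We claim that
$$\|LX_k\|_w+\|LX_{k-1}\|_w+\|Z_k\|_w+\|D_k\|_w\le C\sqrt{T_k}. \tag{14}$$
The first three terms are bounded using $L=B^TB$, $X_{k-1}=X_k-D_{k-1}$ and (5). For the fourth, note that
$$X_k=\mathrm P_\Omega\{X_k+\alpha\nu_k\},\qquad X_{k+1}=\mathrm P_\Omega\{X_k+\alpha(\nu_k+Z_k-LX_k)\},$$
so $\|D_k^i\|\le\alpha\|(Z_k-LX_k)^i\|$.

Apply Lemma 4 at time $k-1$, with $\phi=\sqrt w$, to the difference $(Y_j,\Theta_j)=(D_j,\alpha BX_j)$ between the shifted and original trajectories. Then $\Psi_{k-1}=T_k$, $H_{k-1}=D_k-D_{k-1}$, and $R_{k-1}=H_{k-1}+\alpha^2LX_{k-1}+\alpha LD_{k-1}$. Since $\partial_i\phi\le s\phi_i/\rho$, (14) gives
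$$T_{k+1}-T_k+c\big(\|D_{k-1}\|_w^2+\|D_k\|_w^2\big)\le C\rho^{-2}T_k. \tag{15}$$
This proves (12).

Strong convexity, (5), (14) and $\langle\nu_k^i,\tilde X_k^i\rangle\ge0$ give
$$J_k\ge\tfrac\mu2\|\tilde X_k\|_w^2+\langle\nu_k+Z_k,\tilde X_k\rangle_w\ge\tfrac\mu4\|\tilde X_k\|_w^2-CT_k. \tag{16}$$
Next, convexity, (5) and $\langle\nu_k^i,D_k^i\rangle\le0$ give
$$\begin{aligned}J_{k+1}-J_k&\le\langle Q_k-\nabla F(X_k),D_k\rangle_w-\alpha\langle LX_k,\tilde X_{k+1}\rangle_w\\&\le\langle Z_k-\alpha LX_k,D_k\rangle_w-\alpha\langle LX_k,\tilde X_k\rangle_w\\&\le-\alpha|BX_k|_w^2+C\sqrt{T_k}\big(\|D_k\|_w+\rho^{-1}\|\tilde X_k\|_w\big).\end{aligned}$$
The last step uses (14), Lemma 2(a),(c), and $[LX_k,\tilde X_k]_w=|BX_k|_w^2$. As $\alpha|BX_k|_w^2\ge T_k-\|D_{k-1}\|_w^2$, Young's inequality yields
$$J_{k+1}-J_k\le-\tfrac12T_k+C\big(\|D_{k-1}\|_w^2+\|D_k\|_w^2+\rho^{-2}\|\tilde X_k\|_w^2\big). \tag{17}$$
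For a large constant $A$, (16) gives the first part of (13). Adding $A$ times (15) to (17) then gives the second. □

Define the smoothed volume $v_t(o)=\sum_ie^{-d_{oi}/\sqrt t}$.

**Theorem 2.** *Under Assumptions 1–3 and (4), for all $o\in V$, $t\ge1$, and $\phi\ge0$ with $\phi_o=1$,*
$$e_t(o)^2\le C\Gamma^2\Big[\mathcal E(\phi)+\frac1t\Big(v_t(o)\sum_i\phi_i^4e^{d_{oi}/\sqrt t}\Big)^{1/2}\Big]. \tag{18}$$
*In particular, $e_t(o)^2\le C\Gamma^2v_t(o)/t$.*

*Proof.* Take $\rho=\sqrt t$ and write $v=v_t(o)=\sum_iw_i$. Since $\mathcal E(\sqrt w)\le Cv/t$, (11) gives $\sum_{k=0}^t\|\tilde X_k\|_w^2\le C\Gamma^2v$. Also $T_k\le C(\|\tilde X_{k-1}\|_w^2+\|\tilde X_k\|_w^2)$.

For $k\ge1$ we have $X_k\in\Omega$, so $f_i(X_k^i)-f_i(X^{*i})\ge\langle Q^{*i},\tilde X_k^i\rangle$. By Lemmas 2 and 3,
$$\begin{aligned}J_k&\le\langle Q_k-Q^*,\tilde X_k\rangle_w\\&\le-[\tilde\Lambda_k,B\tilde X_k]_w+C\Gamma\sqrt{v/t}\,\|\tilde X_k\|_w\\&\le\frac{|\tilde\Lambda_k|_w^2-|\tilde\Lambda_{k+1}|_w^2}{2\alpha}+C\|\tilde X_k\|_w^2+\frac{C\Gamma^2v}{t}.\end{aligned}$$
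Summing and using (6), we obtain $\sum_{k=1}^tU_k\le C\Gamma^2v$.

Hence $U_{k_1}\le C\Gamma^2v/t$ for some $1\le k_1\le\lceil t/2\rceil$. Because $(1+C/t)^t\le e^C$, (13) implies $\sum_{k=k_1}^tT_k\le C\Gamma^2v/t$. This sum has at least $t/2$ terms, so (12) yields
$$T_{t+1}\le C\Gamma^2v/t^2. \tag{19}$$

Now use (10) at the single time $k=t$, with the given $\phi$. We have
$$\Psi_t-\Psi_{t+1}=-[D_t,W(\tilde X_t+\tilde X_{t+1})]_{\phi^2}-\alpha[BX_{t+1},\tilde\Lambda_{t+1}+\tilde\Lambda_{t+2}]_{\phi^2}.$$
Let $w'=\phi^4/w$. Evaluating at an agent of $V_p$ that minimizes $w'$ shows that $\min_{i\in V_p}\phi_i^2\le e^{s/2}(\underline w_p\,\underline w'_p)^{1/2}$. The Cauchy–Schwarz inequality and (6), applied with $w'$, give
$$\Psi_t-\Psi_{t+1}\le C\Gamma\Big(T_{t+1}\sum_iw_i'\Big)^{1/2}.$$
Together with (10) and (19), this proves (18). The last claim is the case $\phi=\sqrt w$. □

### 4.3 The Lower Bound

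The next theorem holds on every network. Its example starts at the exact primal optimum, and the algorithm drives one agent away from it.

**Theorem 3.** *Let (4) hold. There is a constant $t_0$ such that, for every $G$ satisfying Assumption 1(a), every $o\in V$ and every $t\ge t_0$,*
$$\min\{e_t(o),\bar e_t(o)\}\ge c\,g_t(o)^{-1/2}.$$
*The problem witnessing this bound depends on $o$ and $t$. It has quadratic local functions and $|V_p|\le2$.*

*Proof.* **The problem.** For each ordered pair $(i,j)$ of neighbors, introduce a component $x_{ij}$ shared by $i$ and $j$. Give agent $o$ one private component $y$, with unit coordinate vector $\mathbf 1_y$.

Let $\beta=1/(4\sqrt\Delta)$ and $\delta=c_1g_t(o)^{-1/2}$, where $c_1$ is a small constant. Testing (1) with the indicator of $o$ gives $g_t(o)\ge1/(\Delta+1)$, so we may assume $\delta\le c_1\sqrt{\Delta+1}\le1$. Put $\delta_o=\delta$ and $\delta_i=0$ for $i\ne o$. Define $u_i^\pm\in\mathbb R^{S_i}$ by
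$$\langle u_i^+,x_{S_i}\rangle=\sum_{j\in\mathcal N_i}x_{ij}+\delta_iy,\qquad\langle u_i^-,x_{S_i}\rangle=\sum_{j\in\mathcal N_i}x_{ji}-\delta_iy,$$
and set
$$\Omega_i=\{z\in\mathbb B:\langle u_i^\pm,z\rangle\le0\},\qquad f_i(z)=\tfrac\mu2\|z-b_i\|^2,$$
$$b_i=\beta(u_i^++u_i^-)+2\beta\delta_i\mathbf 1_y .$$

We have $\|L_p\|\le2$ and $\|b_i\|^2\le\beta^2(2\Delta+4)\le1$. Take $\hat x_{ij}=-\beta$ and $\hat y=0$. Then $\|\hat x_{S_i}\|+r<1$, and $\hat x_{S_i}$ lies in both half-spaces, at distance at least $\beta/\sqrt2>r$ from their boundaries. So the problem is admissible.

The vector $2\mu\beta u_i^+$ is normal to $\Omega_i$ at $0$. Moreover, $\nabla f_i(0)+2\mu\beta u_i^+$ has entries $\mu\beta$ at $x_{ij}$, $-\mu\beta$ at $x_{ji}$, and $0$ at $y$. These entries sum to zero over the copies of each component. Hence $x^*=0$.

**The trajectory.** We have $X_1^i=\mathrm P_{\Omega_i}\{\alpha\mu b_i\}$, and $u_i^++u_i^-$ is normal to $\Omega_i$ at $0$. Nonexpansiveness gives $\|X_1\|\le2\alpha\mu\beta\delta$.

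Use Lemma 5 with $\rho=\infty$. Since $Q_1=0$ and $\langle u_i^\pm,X_1^i\rangle\le0$,
$$J_1=F(0)-F(X_1)\le\mu\sum_i\langle b_i,X_1^i\rangle\le2\mu\beta\delta\|X_1\|.$$
Thus $U_1\le C\delta^2$. By (12) and (13), $T_k$ is nonincreasing with $\sum_kT_k\le C\delta^2$, so $T_k\le C\delta^2/k$. Using (13), (14) and $\|\Lambda_{k+1}-\Lambda_k\|^2\le T_k$, we get, for $k\ge1$,
$$\|X_k\|\le C\delta,\qquad\|Z_k\|\le C\delta/\sqrt k,\qquad\|Q_k\|\le C\delta\sqrt k. \tag{20}$$

**A test function for (1).** Fix $1\le k\le t$. For small $c_1$, (20) shows that the ball constraints are inactive. We can therefore write
$$\nu_k^i=\mu\beta(u_i^++u_i^-)+\mu\,\Xi^i,\qquad\Xi^i=\xi_i^+u_i^++\xi_i^-u_i^-,$$
with real numbers $\xi_i^\pm$. Then (5) becomes
$$\Xi=Q_k/\mu+2\beta\delta\mathbf 1_y-X_k-Z_k/\mu. \tag{21}$$

Add the entries of (21) at the two copies of $x_{ij}$. The term $Q_k$ cancels, and (20) gives $\sum_{(i,j)}(\xi_i^++\xi_j^-)^2\le C\delta^2$. For $h=\xi^+-\xi^-$ we have
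$$h_i-h_j=(\xi_i^++\xi_j^-)-(\xi_j^++\xi_i^-),$$
so $\mathcal E(h)\le C\delta^2$. Both $\xi_i^+$ and $\xi_i^-$ occur as entries of $\Xi^i$, so $\|h\|^2\le2\|\Xi\|^2\le Ct\delta^2$. By (1),
$$|h_o|\le C\delta\sqrt{g_t(o)}=Cc_1.$$

Since $y$ is private, $Q_k$ vanishes at $y$. The $y$-entry of (21) shows that the $k$th estimate of $y$ satisfies
$$y_k\ge\delta\big(2\beta-|h_o|-C/\sqrt k\big).$$
Choose $c_1$ small and a constant $k_0$ large. Then $y_k\ge\beta\delta$ for $k_0\le k\le t$, whereas $y^*=0$. This bounds $e_t(o)$. Since $|y_k|\le C\delta$ for $k<k_0$, the running average is at least $\beta\delta/2$ once $t$ exceeds a constant $t_0$. □

### 4.4 The Criterion for Scalability

**Theorem 4.** *Let (4) hold, and let $\mathcal G$ be a family of networks satisfying Assumption 1(a). Take all suprema over $G\in\mathcal G$ and $o\in V$.*

*(a) $\sup\bar e_t(o)\to0$ as $t\to\infty$ if and only if $\mathcal G$ is uniformly recurrent. In that case, $\bar e_t(o)\sqrt{g_t(o)}$ lies between two positive constants for all $G\in\mathcal G$, $o\in V$ and $t\ge t_0$. The upper constant depends on $\mathcal G$.*

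*(b) If $\sup e_t(o)\to0$, then $\mathcal G$ is uniformly recurrent. The converse holds if $\rho^{-4}\sup|\mathcal B_\rho(o)|\to0$ as $\rho\to\infty$.*

*Proof.* Theorem 3 gives both necessity claims and the lower bound in (a). If $\mathcal G$ is uniformly recurrent, then $\Gamma_0=\sup\Gamma<\infty$ by Lemma 1, and Theorem 1 completes (a).

For the converse in (b), fix $\tau\ge1$ and let $\phi$ be the maximizer for $g_\tau(o)$ in (1) with $\phi_o=1$. For $i\ne o$ it satisfies $(|\mathcal N_i|+1/\tau)\phi_i=\sum_{j\in\mathcal N_i}\phi_j$. Iterating from $\phi\le1$ gives
$$\phi_i\le\Big(\frac{\Delta\tau}{1+\Delta\tau}\Big)^{d_{oi}}.$$
For $t$ large in terms of $\Delta$ and $\tau$, it follows that
$$\sum_i\phi_i^4e^{d_{oi}/\sqrt t}\le\|\phi\|^2\le\tau/g_\tau(o).$$
Also $v_t(o)=\int_0^\infty e^{-u}|\mathcal B_{u\sqrt t}(o)|\,du$, so the growth condition gives $t^{-2}\sup v_t(o)\to0$. By (18),
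$$\limsup_{t\to\infty}\ \sup e_t(o)^2\le C\Gamma_0^2/\inf g_\tau(o).$$
Let $\tau\to\infty$. □

## 5 Examples

We first consider networks of at most quadratic growth. These include sensor networks in the plane with bounded density and bounded communication range.

**Corollary 1.** *Let Assumptions 1–3 and (4) hold, and suppose $|\mathcal B_\rho(o)|\le K\rho^2$ for all $o$ and $\rho\ge1$. Then $e_t(o)^2\le C_K/\log t$ for $t\ge4$, where $C_K$ depends only on $K$ and the fixed parameters.*

*Proof.* The growth bound gives $\Gamma\le C_K$ and $v_t(o)\le C_Kt$. Let $R=\sqrt t$ and
$$\phi_i=\frac{\max\{0,\log(R/(1+d_{oi}))\}}{\log R}.$$
Each of the $O(\log R)$ dyadic shells contributes at most $C_K/\log^2R$ to the energy, so $\mathcal E(\phi)\le C_K/\log R$. Summing over the same shells,
$$\sum_i\phi_i^4e^{d_{oi}/R}\le\frac{C_K}{\log^4R}\sum_{j\ge0}(2^{-j}R)^2(j+1)^4\le\frac{C_K\,t}{\log^4R}.$$
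Now apply (18). □

On tori, the upper and lower bounds match for all network sizes and all $t\ge t_0$. We may assume $t_0\ge4$.

**Corollary 2.** *Let $G$ be the torus $(\mathbb Z/m\mathbb Z)^d$ with any balanced signs, where $m\ge3$, $2d\le\Delta$ and $N=m^d$. Under Assumptions 1–3 and (4), for $t\ge t_0$,*
$$e_t(o)^2\asymp\bar e_t(o)^2\asymp\frac1{t/N+\gamma_d(t)},\qquad\gamma_d(t)=\begin{cases}\sqrt t,&d=1,\\ \log t,&d=2,\\ 1,&d\ge3.\end{cases}$$

*Proof.* The eigenvalues of $\mathcal L$ are $\lambda_\omega=\sum_{j=1}^d4\sin^2(\pi\omega_j/m)\asymp\|\omega\|^2/m^2$, for $\omega\in\mathbb Z^d\cap(-m/2,m/2]^d$. Summing over shells gives
$$g_t(o)=\frac1N\sum_\omega\frac1{\lambda_\omega+1/t}\asymp\frac tN+\gamma_d(\min\{t,m^2\})\asymp\frac tN+\gamma_d(t).$$
Since $\Gamma\le C$, Theorems 1 and 3 give everything except the upper bound on $e_t(o)$.

Theorem 2 with $v_t(o)\le N$ gives $e_t(o)^2\le CN/t$. It remains to show $e_t(o)^2\le C/\gamma_d(t)$. For $d=1$, use Theorem 2 with $v_t(o)\le C\sqrt t$. For $d=2$, use Corollary 1. For $d\ge3$, use $e_t(o)\le2$. □

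Solving for $t$ gives the iteration counts stated in the introduction. For $d\ge3$, one agent can keep a constant error for a number of iterations proportional to $N$, although the diameter is only of order $N^{1/d}$. A network-wide average hides this: (11) with $\phi\equiv1$ shows that the squared error averaged over agents and time is $O(1/t)$ on every torus.

## 6 Conclusion

For smooth strongly convex problems with bounded degree, bounded sharing and a uniform Slater margin, the running averages of Algorithm 1 converge at a size-independent rate at every agent exactly on uniformly recurrent families of balanced networks. Their worst-case error there is of order $g_t(o)^{-1/2}$. The last iterate obeys the same criterion under subquartic volume growth, and it has the same order of error on all tori.

Two questions remain open. We do not know whether the growth condition in Theorem 4(b) can be removed, or what the best dependence on $\Gamma$ is for networks of exponential growth. As in [1], the bipartition $\sigma$ is fixed at initialization, and our counts do not include the cost of finding it.
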